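\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Existence and efficiency of oligopoly equilibrium in hedonic markets
with multidimensional types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hedonic markets in which finitely many firms choose which qualities
to produce and how much of each, knowing their effect on prices. Consumers buy
$0$ or $1$ unit. Their utility is quasi-linear in price, and Lipschitz and
semiconvex in their type. Types fill a convex body of $\mathbb{R}^{d}$, with a
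density bounded above and away from zero, and total capacity falls short of the
number of consumers by a fixed margin. The set of qualities is any compact
metric space, and costs need not be convex. We prove that there is a Cournot
equilibrium in mixed strategies. If no firm can serve more than a fraction $s$
of the consumers, then in every equilibrium the expected loss of surplus is at
most of order $s$ when $d=1$, $s\log(e/s)$ when $d=2$, and $s^{2/d}$ when
$d\geq3$. The bound is uniform in the number of firms, their costs and the set
of qualities, and all three rates are attained. It also holds when firms submit
supply schedules with a substitutes property. In the particular case when
utility is affine in the type and the density satisfies the concavity condition
of Caplin and Nalebuff, we prove that firms with different fixed product mixes
and convex costs have a Cournot equilibrium in pure strategies.
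\end{abstract}

\section{Introduction.}

\subsection{Main results.}

In the hedonic model of Rosen \cite{Rosen}, and in its multidimensional version
due to Ekeland \cite{Ekeland}, producers take the price schedule as given.
Ekeland points out that oligopoly pricing had not been studied for
multidimensional types. We study it here, and we determine how small the firms
must be for the competitive model to predict total surplus correctly. The
market is the following.

\begin{itemize}
\item An indivisible good comes in qualities $z$, which range over a compact
set. A consumer of type $x$ buys one unit or none, and derives utility
$u(x,z)-p(z)$ from buying. The function $u$ is Lipschitz and semiconvex in $x$.

\item Types are spread over a convex body of $\mathbb{R}^{d}$, with a density
bounded above and away from zero.

\item Each of finitely many firms chooses a measure on the set of qualities,
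that is, both a product line and the corresponding quantities. Its cost is a
lower semicontinuous function of that measure. Fixed costs, indivisibilities and
economies of scope are allowed, and firms may all be different.

\item No firm can serve more than a fraction $s$ of the consumers, and together
they leave at least a fraction $\eta>0$ unserved. The price schedule clears the
market for every quality.
\end{itemize}

For $0<s\leq1$, set
\begin{equation}
\omega_{1}(s)=s,\qquad\omega_{2}(s)=s\log\frac{e}{s},\qquad
\omega_{d}(s)=s^{2/d}\quad(d\geq3). \label{omega}
\end{equation}
Our main result is that \emph{every equilibrium, pure or mixed, comes within
$K\omega_{d}(s)$ of the maximal surplus in expectation}. The constant $K$
depends only on the set of types, on the bounds for the density and for $u$, and
on $\eta$. The same bound holds when firms submit supply schedules, provided
these have a substitutes property, as the schedules of price-taking unit
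suppliers do. It follows that when Ekeland's producers are grouped into small
firms, oligopoly prices approach the competitive ones on traded qualities.

\emph{The rate is the best possible in every dimension.} It is attained with
uniformly distributed types, bilinear utility, and single-product firms with
constant unit costs. So, for $d\geq3$, guaranteeing a loss of at most
$\varepsilon$ takes firms of size $\varepsilon^{d/2}$. The number of qualities,
which may be infinite, does not enter. What slows down competition is the
dimension of tastes.

The efficiency theorem comes from an estimate on prices. Given the current
supply, there is one function $H$ on the set of types, with mean at most
$K\omega_{d}(s)$, such that no addition of mass $s$ to the supply, whatever its
qualities, raises the utility of any type $x$ by more than $H(x)$. No
Spence--Mirrlees condition is needed, nor any smoothness of the price schedule.

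Cournot equilibria always exist in mixed strategies. We also give two results on
pure equilibria. The first concerns firms which may all be different, each
having a fixed product mix and a convex cost of scale. If $u$ is affine in $x$
and the density $f$ is such that $f^{-1/(d+1)}$ is convex, we show that the
revenue of each firm is concave in its scale, so that a pure equilibrium exists.
The second concerns identical firms with convex costs and a free choice of
product line, and adapts a known argument.

We do not prove that pure equilibria exist when firms are different and also
choose their product lines freely. Nor do we treat posted prices or income
effects.

\subsection{The literature.}

Competitive equilibrium with multidimensional types is studied in
\cite{Ekeland} and \cite{CMN}, and monopoly in \cite{RC}. Between these two
extremes, quantity competition with a choice of qualities has been analysed for
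one-dimensional types by Gal-Or \cite{GalOr} and by Johnson and Myatt \cite{JM}.
Miyashita \cite{Miy} studies a parametric Cournot model with a choice of
characteristics. For competition in posted menus we refer to \cite{CS} and
\cite{Ho}.

For multidimensional types, the classical existence theorem is that of Caplin
and Nalebuff \cite{CN}. It deals with single-product firms which set prices, and
it rests on the Borell--Brascamp--Lieb inequality. Our Corollary \ref{cor:pure}
is its counterpart for firms which set quantities, and we borrow their
assumption and their main tool. The new difficulty is that when one quantity
changes, all prices move. For identical firms, the link between Cournot
equilibrium and a weighted sum of profit and consumer surplus goes back to
Bergstrom and Varian \cite{BV}, and was developed for finitely many products by
Armstrong and Vickers \cite{AV}. Proposition \ref{prop:sym} carries their idea
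over to our setting.

A second line of work asks whether strategic behaviour becomes competitive in
large markets. For a homogeneous good, see Novshek \cite{Nov}, and Guesnerie and
Hart \cite{GH} for rates. For differentiated commodities there are limit
theorems by Hart \cite{Hart} and Jones \cite{Jones}. Gretsky, Ostroy and Zame
\cite{GOZ} characterize perfect competition in the continuous assignment model.
Asymptotic efficiency of auctions with finitely many goods and noise in supply
or participation is proved in \cite{Swi}, \cite{FILRS} and \cite{CT}. We know of
no earlier sharp rate for oligopoly with a continuum of qualities and
multidimensional types.

The passage from a price estimate to a welfare bound follows the smoothness
method of Roughgarden \cite{Rough}. The price estimate is a stability result for
Kantorovich potentials. Results such as \cite{BK} and \cite{DM} compare the
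potentials of two given measures, whereas we need one bound for all small
perturbations at once. Our proof is modelled on the method of random paths for
electrical networks, and our lower bound on Dirichlet's principle; see \cite{LP}
for both. The three regimes in (\ref{omega}) are those of the effective
resistance of a lattice.

\subsection{Structure of the paper.}

Section \ref{sec:model} describes the model and states the price estimate.
Section \ref{sec:eq} defines equilibrium and states the main results. Section
\ref{sec:pure} deals with pure equilibria, and ends with the example which shows
that the rates are sharp. The price estimate is proved in Appendix
\ref{app:impact}, existence and efficiency in Appendix \ref{app:eff}, and the
remaining statements in Appendix \ref{app:rest}.

\section{The model.\label{sec:model}}

\subsection{Standing assumptions.}

\begin{description}
\item[(A1)] The set of types $X\subset\mathbb{R}^{d}$ is compact and convex,
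with non-empty interior. The distribution of types is a probability $\mu$ with
density $f$, where $0<f_{0}\leq f\leq f_{1}$ on $X$.

\item[(A2)] The set of qualities $Z$ is a compact metric space, and
$u:X\times Z\rightarrow\mathbb{R}$ is continuous. For every $z$, the function
$u(\cdot,z)$ is $L$-Lipschitz, and $u(\cdot,z)+\frac{L}{2}|\cdot|^{2}$ is
convex.

\item[(A3)] There are $N$ firms, with capacities $s_{1},\ldots,s_{N}>0$ such
that $\sum s_{i}\leq1-\eta$, where $\eta>0$. We set $s=\max s_{i}$.
\end{description}

Assumption (A2) holds for some $L$ if $u$ has two derivatives in $x$ which are
continuous in $(x,z)$. Throughout, $K$ denotes a constant which depends only on
$X,f_{0},f_{1},L$ and $\eta$, and which may change from line to line. We write
$\mathcal{M}(t)$ for the set of non-negative measures on $Z$ with mass at most
$t$. It is compact and metrizable for the weak topology. Lebesgue measure is
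denoted by $|\cdot|$.

\subsection{Market-clearing prices.}

As in \cite{Ekeland}, staying out is represented by an isolated point
$\varnothing$, with $u(x,\varnothing)=0$, and we set
$\bar{Z}=Z\cup\{\varnothing\}$. A \emph{price system} is a continuous map
$p:\bar{Z}\rightarrow\mathbb{R}$ with $p(\varnothing)=0$. The indirect utility
and the demand of type $x$ are
\[
p^{\sharp}(x)=\max_{z\in\bar{Z}}\{u(x,z)-p(z)\},\qquad
D(x)=\arg\max_{z\in\bar{Z}}\{u(x,z)-p(z)\}.
\]
The function $p^{\sharp}$ is non-negative and $L$-Lipschitz, and
$p^{\sharp}+\frac{L}{2}|\cdot|^{2}$ is convex.

A \emph{supply} is a measure $\nu\in\mathcal{M}(1)$. An \emph{allocation} of
$\nu$ is a probability $\alpha$ on $X\times\bar{Z}$ with marginals $\mu$ and
$\nu+(1-\nu(Z))\delta_{\varnothing}$. The gross surplus $W(\nu)$ is the maximum
of $\int u\,d\alpha$ over all allocations of $\nu$.

\begin{definition}
A price system $p$ \emph{clears} $\nu$ if some allocation of $\nu$ is carried by
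the graph of $D$.
\end{definition}

For every price system we have
\begin{equation}
W(\nu)\leq\int_{X}p^{\sharp}\,d\mu+\int_{Z}p\,d\nu, \label{dual}
\end{equation}
with equality if and only if $p$ clears $\nu$. Kantorovich duality for a
continuous function on a product of compact spaces \cite[Theorem 5.10]{Vil}
says that equality is attained. So every supply is cleared by some price system.

The following theorem is the basis of the paper.

\begin{theorem}[Price impact]\label{thm:impact}
Assume (A1) and (A2). Let $p$ clear $\nu$, let $\eta>0$ and let $0<s\leq1$.
There is a Borel function $H\geq0$ on $X$ such that
\[
\int_{X}H\,d\mu\leq K\omega_{d}(s),\qquad\sup_{X}H\leq Ks^{1/d},
\]
with the following property. Whenever $p'$ clears a supply
$\nu'\in\mathcal{M}(1-\eta)$ and
\begin{equation}
\nu'\{p-p'>\lambda\}\leq\nu\{p-p'>\lambda\}+s\qquad\forall\lambda\geq0,
\label{flux}
\end{equation}
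we have $(p')^{\sharp}\leq p^{\sharp}+H$ on $X$.
\end{theorem}

Condition (\ref{flux}) holds in particular if $\nu'\leq\nu+\sigma$ for some
$\sigma\in\mathcal{M}(s)$. Note that $H$ does not depend on $\sigma$. This will
allow us to add up the deviations of all firms, each of which affects prices in
its own way.

\begin{proposition}\label{prop:price}
Let $\nu(Z)<1$. All price systems which clear $\nu$ give the same indirect
utility $U_{\nu}$, and $0\leq U_{\nu}\leq L\diam X$. On the support of $\nu$ they
all coincide with
\[
p_{\nu}(z)=\max_{x\in X}\{u(x,z)-U_{\nu}(x)\},
\]
which itself clears $\nu$. If $\nu'\leq\nu$, then $U_{\nu'}\leq U_{\nu}$ and
$p_{\nu'}\geq p_{\nu}$. The maps $\nu\mapsto U_{\nu}$ and $\nu\mapsto p_{\nu}$
are continuous from $\mathcal{M}(1-\eta)$ to the uniform topology, and $W$ is
continuous on $\mathcal{M}(1-\eta)$.
\end{proposition}

\subsection{Firms.}

The output of firm $i$ is a measure $\sigma_{i}\in\mathcal{M}(s_{i})$. Its cost
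$C_{i}:\mathcal{M}(s_{i})\rightarrow\mathbb{R}\cup\{+\infty\}$ is lower
semicontinuous, with $C_{i}(0)=0$. Given a profile of outputs, we write
$\nu=\sum\sigma_{i}$, and we define the total surplus and its maximal value by
\[
S(\sigma_{1},\ldots,\sigma_{N})=W(\nu)-\sum_{i}C_{i}(\sigma_{i}),\qquad
S^{\ast}=\max S.
\]

Ekeland's producers are a particular case. Let $Y$ be a compact metric space of
producer types, let $v(y,z)$ be the continuous cost for type $y$ of supplying one
unit of quality $z$, and let $\kappa$ be the distribution of producers. An
\emph{ownership structure} is a decomposition $\kappa=\sum\kappa_{i}$. Firm $i$
then has capacity $s_{i}=\kappa_{i}(Y)$ and cost
\begin{equation}
C_{i}(\sigma)=\min\Big\{\int_{Y\times Z}v\,d\beta\ \Big|\ \beta\geq0,\
\beta_{Y}\leq\kappa_{i},\ \beta_{Z}=\sigma\Big\}, \label{own}
\end{equation}
where $\beta_{Y}$ and $\beta_{Z}$ are the marginals of $\beta$.

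\section{Equilibrium.\label{sec:eq}}

\subsection{Quantities and supply schedules.}

In the \emph{Cournot game}, firm $i$ chooses $\sigma_{i}$ and earns
\[
\Pi_{i}=\int_{Z}p_{\nu}\,d\sigma_{i}-C_{i}(\sigma_{i}).
\]
By Proposition \ref{prop:price}, any other clearing price would give the same
profits. We also allow outputs to respond to prices.

\begin{definition}
A \emph{supply schedule} for firm $i$ assigns to every price system $p$ a
non-empty set $\Sigma(p)\subset\mathcal{M}(s_{i})$, in such a way that
\begin{equation}
\sigma'\{p-p'>\lambda\}\leq\sigma\{p-p'>\lambda\} \label{subs}
\end{equation}
for all $\sigma\in\Sigma(p)$, $\sigma'\in\Sigma(p')$ and $\lambda\geq0$.
\end{definition}

In words, the firm does not increase its supply of the qualities whose price has
fallen most. A constant schedule, $\Sigma(p)=\{\sigma\}$, has this property. So
does the supply of any population of price-taking producers of one unit, with
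true or declared costs. Indeed, if such a producer chooses $z\in\bar{Z}$ at $p$
and $z'\in\bar{Z}$ at $p'$, adding the two optimality conditions gives
$(p-p')(z)\geq(p-p')(z')$.

In a \emph{schedule game}, each firm chooses from a measurable space of supply
schedules which contains all the constant ones. A measurable rule then selects a
price system $p$ and outputs $\sigma_{i}\in\Sigma_{i}(p)$ such that $p$ clears
$\sum\sigma_{i}$. Firm $i$ earns $\int p\,d\sigma_{i}-C_{i}(\sigma_{i})$. The
Cournot game is the schedule game with constant schedules only.

\subsection{Definition of equilibrium.}

\begin{definition}
A \emph{coarse correlated equilibrium} is a probability on strategy profiles such
that no firm can raise its expected profit by switching to a fixed strategy, the
strategies of the others being drawn as before. It is a \emph{mixed equilibrium}
if it is a product measure, and a \emph{pure equilibrium} if it is a Dirac mass.
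\end{definition}

\subsection{Main results.}

\begin{theorem}[Existence]\label{thm:exist}
Under the standing assumptions, the Cournot game has a mixed equilibrium.
\end{theorem}

\begin{theorem}[Efficiency]\label{thm:eff}
Under the standing assumptions, every coarse correlated equilibrium of every
schedule game satisfies
\[
E[S]\geq S^{\ast}-K\omega_{d}(s).
\]
In particular, this holds for all pure and mixed Cournot equilibria.
\end{theorem}

The benchmark $S^{\ast}$ lets the planner choose which firms operate and which
qualities they make. So the bound covers errors in entry and in product variety,
as well as the restriction of output.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $X=Z=[0,1]^{d}$, let $\mu$ be Lebesgue measure, $u(x,z)=x\cdot z$ and
$\eta=2^{-d-1}$. There is $c>0$, depending only on $d$, with the following
property. For every small enough $s$, there is a Cournot game satisfying (A3),
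with capacities at most $s$, in which each firm makes a single quality at
constant unit cost, and which has a pure equilibrium with
\[
S\leq S^{\ast}-c\,\omega_{d}(s).
\]
\end{theorem}

We now return to Ekeland's producers. A \emph{competitive price} is a price
system $p^{\ast}$ which clears a supply obtained by letting every producer
maximize $p^{\ast}(z)-v(y,z)$ or stay out. Its existence is proved in
\cite{Ekeland} and \cite{CMN}.

\begin{corollary}[Competitive limit]\label{cor:limit}
Assume (A1), (A2) and $\kappa(Y)\leq1-\eta$, and let $p^{\ast}$ be a competitive
price. Consider a sequence of ownership structures with $s\rightarrow0$, and a
Cournot equilibrium, pure or mixed, for each of them. Then $S^{\ast}$ is the
competitive surplus, and $U_{\nu}\rightarrow(p^{\ast})^{\sharp}$ uniformly on
$X$, in probability. Similarly, $p_{\nu}\rightarrow p^{\ast}$ uniformly, in
probability, on the support of the competitive supply.
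\end{corollary}

\subsection{Example 1: when nobody stays out.}

Assumption (A3) cannot simply be dropped. Take a single quality, $u=x$, and types
uniform on $[1,2]$. Let the price be $2-Q$ if total output is $Q\leq1$, and $0$
if $Q>1$. There are $n\geq2$ incumbents with unit cost $1/2$ and $n$ entrants
with unit cost $1/4$, all with capacity $1/n$.

Suppose the incumbents produce at capacity and the entrants do not produce. An
incumbent who withholds $t$ earns $(1/n-t)(1/2+t)\leq1/(2n)$, and an entrant who
produces drives the price to $0$. So this is an equilibrium, and it loses $1/4$
however large $n$ is. Consumers who stay out are what prevents such a collapse
of prices.

\section{Pure equilibrium.\label{sec:pure}}

\subsection{Different firms with fixed product mixes.}

\begin{theorem}[Concavity of revenue]\label{thm:conc}
Assume (A1) and (A2). Assume moreover that $u(\cdot,z)$ is affine for every $z$,
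and that $f^{-1/(d+1)}$ is convex on $X$. Let $\sigma$ be a probability on $Z$,
and let $\bar{\nu}$ be a supply with $\bar{\nu}(Z)<1$. Then
\[
R(m)=m\int_{Z}p_{\bar{\nu}+m\sigma}\,d\sigma
\]
is concave on $[0,1-\bar{\nu}(Z))$.
\end{theorem}

The assumption on $f$ holds for all log-concave densities. There is no
restriction on $\sigma$ or on the rivals' supply $\bar{\nu}$.

Say that firm $i$ has a \emph{fixed product mix} if there is a probability
$\pi_{i}$ on $Z$ such that its feasible outputs are the measures $m\pi_{i}$,
$0\leq m\leq s_{i}$. A Dirac mass corresponds to a single-product firm.

\begin{corollary}\label{cor:pure}
Assume (A3) and the hypotheses of Theorem \ref{thm:conc}. If every firm has a
fixed product mix, and a cost which is convex and continuous in $m$, then the
Cournot game has a pure equilibrium.
\end{corollary}

\begin{proof}
Strategy sets are compact intervals. Profits are continuous by Proposition
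\ref{prop:price}, and concave in the firm's own strategy by Theorem
\ref{thm:conc}. Kakutani's theorem applies to the best replies.
\end{proof}

\subsection{Identical firms.}

\begin{proposition}\label{prop:sym}
Under the standing assumptions, suppose all firms have the same capacity $s$ and
the same convex cost $C$. Then the function
\[
\Phi(\nu)=W(\nu)-NC(\nu/N)-\frac{1}{N}\int_{X}U_{\nu}\,d\mu
\]
has a maximizer $\hat{\nu}$ on $\mathcal{M}(Ns)$, and $\sigma_{i}=\hat{\nu}/N$ is
a pure Cournot equilibrium. It satisfies $S\geq S^{\ast}-L\diam X/N$.
\end{proposition}

\begin{proof}
The function $\Phi$ is upper semicontinuous and $\Phi(0)=0$, so $\hat{\nu}$
exists and has finite cost. Set $\theta=1-1/N$. If one firm deviates to $\sigma$,
the supply becomes $\nu=\sigma+\theta\hat{\nu}$. By (\ref{dual}) and the
convexity of $C$, its profit is
\begin{align*}
\int p_{\nu}\,d\nu-\theta\int p_{\nu}\,d\hat{\nu}-C(\sigma)
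&\leq W(\nu)-\frac{1}{N}\int U_{\nu}\,d\mu-\theta W(\hat{\nu})-C(\sigma)\\
&\leq\Phi(\nu)-\theta W(\hat{\nu})+(N-1)C(\hat{\nu}/N).
\end{align*}
Both inequalities are equalities for $\sigma=\hat{\nu}/N$, which therefore is a
best reply. Finally, any profile with total $\nu$ has
$S\leq\Phi(\nu)+L\diam X/N$, while the equilibrium has $S\geq\Phi(\hat{\nu})$.
\end{proof}

In this equilibrium all firms sell the same qualities, and the bound does not
deteriorate with $d$. In the next example firms are specialized, and it does.

\subsection{Example 2: proof of Theorem \ref{thm:sharp}.\label{sec:ex}}

Take an integer $\ell\geq1$, and set $n=4\ell$ and $h=1/(2n)$. Divide $[0,1]$
into $I_{0}=[0,1/2]$ followed by $n$ intervals $I_{1},\ldots,I_{n}$ of length
$h$. Let $g$ be the continuous function which vanishes on $I_{0}$ and has slope
$k/n$ on $I_{k}$, and set $U(x)=g(x_{1})+\cdots+g(x_{d})$.

For $j\in\{0,\ldots,n\}^{d}$, let $Q_{j}=I_{j_{1}}\times\cdots\times I_{j_{d}}$
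and $z_{j}=j/n$. On $Q_{j}$ we have $U(x)=x\cdot z_{j}-p_{j}$ for some constant
$p_{j}$, with $p_{0}=0$. Consider the supply
\[
\nu=\sum_{j\neq0}|Q_{j}|\,\delta_{z_{j}}.
\]
Since $U$ is the maximum of these affine functions, the allocation which gives
$z_{j}$ to $Q_{j}$ and leaves out $Q_{0}$ shows that $U_{\nu}=U$ and
$p_{\nu}(z_{j})=p_{j}$.

Set $P_{j}(t)=p_{\nu+t\delta_{z_{j}}}(z_{j})$. Theorem \ref{thm:conc} shows that
$P_{j}$ has a finite right derivative $-G_{j}$ at $0$, and $G_{j}\geq0$ by
Proposition \ref{prop:price}. Call $j$ \emph{central} if all its coordinates lie
in $(\ell,3\ell]$. There are $(4h)^{-d}$ central indices.

\begin{lemma}\label{lem:lower}
There is $c>0$, depending only on $d$, such that for every central $j$
\[
G_{j}\geq c\,h^{2-d}\sum_{r=1}^{\ell}r^{1-d}.
\]
\end{lemma}

The proof is in Appendix \ref{app:rest}. Each $|Q_{j}|$ is an integer multiple of
$h^{d}$, so we can cut the supply of $z_{j}$ into lots of size $h^{d}$. Each lot
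is supplied by two firms which make only $z_{j}$. With $\varepsilon=2^{-d-1}$:

\begin{itemize}
\item the large firm has output $\frac{2}{3}h^{d}$ and capacity
$(\frac{2}{3}+\varepsilon)h^{d}$;

\item the small firm has output and capacity $\frac{1}{3}h^{d}$.
\end{itemize}

All capacities are at most $h^{d}$, and their sum is
$(1+\varepsilon)(1-2^{-d})\leq1-\eta$. Give a firm with quality $z_{j}$ and
output $m$ the unit cost $p_{j}-mG_{j}$. This is the right derivative of its
revenue at $m$. Revenue is concave, so $m$ is a best reply, and we have a pure
equilibrium.

In each lot the unit cost of the small firm exceeds that of the large one by
$G_{j}h^{d}/3$. Moving $\varepsilon h^{d}$ units from the former to the latter is
feasible and does not change $\nu$. Hence, for another constant $c>0$,
\[
S^{\ast}-S\geq\frac{\varepsilon}{3}\,h^{2d}\sum_{j\text{ central}}G_{j}
\geq c\,h^{2}\sum_{r=1}^{\ell}r^{1-d}.
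\]
Since $\ell=1/(8h)$, the right-hand side is of order $\omega_{d}(h^{d})$. Given a
small $s$, choose the least $\ell$ for which $h^{d}\leq s$. Then
$h^{d}\geq2^{-d}s$, and the theorem follows.

\section{Open problems.}

The main question we leave open is the existence of a pure equilibrium when
firms are different and choose their product lines freely. Theorem
\ref{thm:conc} gives concavity along rays of outputs only.

Theorem \ref{thm:eff} is uniform in $Z$. If qualities form a smooth manifold of
dimension $k<d$, one may hope to replace $\omega_{d}$ by $\omega_{k}$, under a
nondegeneracy condition on $u$. One would also like a sharp rate for prices in
Corollary \ref{cor:limit}.

Finally, our proof of the price estimate uses the fact that a given fall in price
is worth the same to every consumer. We do not know whether the rates survive
income effects.

\appendix

\section{Proof of the Price Impact Theorem.\label{app:impact}}

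Write $U=p^{\sharp}$, $U'=(p')^{\sharp}$, and
\[
w=U'-U,\qquad q=p-p',\qquad\varphi=U+\tfrac{L}{2}|\cdot|^{2}.
\]
The function $\varphi$ is convex and $K$-Lipschitz, and $\varphi+w$ is convex.
The set $\{U'=0\}$ has $\mu$-measure at least $\eta$, and there $w\leq0$. We
shall bound $w$ at a given point by following chains of consumers from that point
to this set.

\subsection{Two facts on convex functions.}

For $x$ in the interior of $X$, let $\partial_{v}\varphi(x)$ be the left
derivative of $t\mapsto\varphi(x+tv)$ at $0$. When $x$ and $x+\delta v$ are both
interior and $\delta>0$, set
\[
J(x,v,\delta)=\partial_{v}\varphi(x+\delta v)-\partial_{v}\varphi(x)\geq0.
\]
Otherwise set $J=0$.

\begin{lemma}\label{lem:line}
We have $\int J(x,v,\delta)\,dx\leq K\delta|v|^{2}$.
\end{lemma}

\begin{proof}
A line parallel to $v$ meets the interior of $X$ in an interval $(a,b)$. There
the left derivative $\gamma$ of $\varphi$ with respect to arclength is bounded by
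$K$. For $l=\delta|v|<b-a$,
\[
\int_{a}^{b-l}\big(\gamma(t+l)-\gamma(t)\big)\,dt
=\int_{b-l}^{b}\gamma-\int_{a}^{a+l}\gamma\leq2Kl.
\]
Multiply by $|v|$ and integrate over the lines which meet $X$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $x$ and $x'=x+\delta v$ are interior and $z\in D(x)$, then
\[
U(x')-\big(u(x',z)-p(z)\big)\leq\delta J(x,v,\delta).
\]
\end{lemma}

\begin{proof}
The function $\psi=u(\cdot,z)-p(z)+\frac{L}{2}|\cdot|^{2}$ is convex, lies below
$\varphi$, and equals it at $x$. Comparing left derivatives gives
$\partial_{v}\psi(x)\geq\partial_{v}\varphi(x)$, so that
$\psi(x')\geq\varphi(x)+\delta\,\partial_{v}\varphi(x)$. Also
$\varphi(x')\leq\varphi(x)+\delta\,\partial_{v}\varphi(x')$. Subtract.
\end{proof}

\subsection{Few consumers switch.}

Let $k(x)=\max\{q(z)\mid z\in D(x)\}$, where $D$ is the demand at the old prices
$p$. This function is upper semicontinuous. For $z\in D(x)$ and any $x'$ we have
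$U'(x')\geq u(x',z)-p(z)+q(z)$. Taking $x'=x$ gives $k\leq w$. Taking
$x'=x+\delta v$ and using Lemma \ref{lem:gap}, we get, for interior points,
\begin{equation}
k(x)\leq w(x+\delta v)+\delta J(x,v,\delta). \label{link}
\end{equation}

\begin{lemma}\label{lem:switch}
For every $\lambda\geq0$, we have $\mu\{k\leq\lambda<w\}\leq s$.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\alpha'$ be allocations of $\nu$ and $\nu'$ carried by the
demands at $p$ and $p'$. If $x$ demands $z$ at $p'$, then $w(x)\leq q(z)$. Since
$q(\varnothing)=0$, condition (\ref{flux}) gives
\[
\mu\{w>\lambda\}\leq\alpha'\{q>\lambda\}\leq\alpha\{q>\lambda\}+s
\leq\mu\{k>\lambda\}+s.
\]
The result follows because $k\leq w$.
\end{proof}

For $\Lambda>0$, set $T(t)=\min\{\max\{t,0\},\Lambda\}$ and $e=T(w)-T(k)\geq0$.
Then $e(x)$ is the length of the set of $\lambda\in[0,\Lambda]$ with
$k(x)\leq\lambda<w(x)$. By Lemma \ref{lem:switch} and Fubini's theorem,
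\begin{equation}
\int_{X}e\,dx\leq\Lambda s/f_{0}. \label{err}
\end{equation}
Since $T$ is non-decreasing and $1$-Lipschitz, (\ref{link}) gives
\begin{equation}
T(w(x))\leq T(w(x+\delta v))+\delta J(x,v,\delta)+e(x). \label{step}
\end{equation}

\subsection{Random chains.}

Let $0<r<1$, to be chosen below. Let $M$ be the least integer with
$M\geq r^{-d}$, and set
\[
t_{j}=rj^{1/d}\quad(0\leq j<M),\qquad t_{M}=1,\qquad\delta_{j}=t_{j+1}-t_{j}.
\]
We have $\delta_{0}=r$ and $\delta_{j}\leq rj^{1/d-1}$ for $j\geq1$. Therefore
\begin{equation}
\sum_{j<M}\delta_{j}^{2}\leq r^{2}\Big(1+\sum_{1\leq j<r^{-d}}j^{2/d-2}\Big)
\leq K\omega_{d}(r^{d}). \label{sum}
\end{equation}
This is where the three regimes appear.

For $a,y\in X$, set $x_{j}=a+t_{j}(y-a)$ and
\[
b(a,y)=\sum_{j<M}\delta_{j}\,J(x_{j},y-a,\delta_{j}).
\]
We have $\delta_{j}\leq r$ and the sum of the $J$'s telescopes, so $b\leq Kr$.
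The change of variables $(a,y)\mapsto(x_{j},y-a)$ has Jacobian $1$, so Lemma
\ref{lem:line} and (\ref{sum}) give
\begin{equation}
\int_{X}\int_{X}b(a,y)\,da\,dy\leq K\omega_{d}(r^{d}). \label{bint}
\end{equation}

Choose $\rho>0$, depending only on $d,f_{1}$ and $\eta$, such that balls of
radius $\rho$ have $\mu$-measure at most $\eta/2$. Fix $\bar{x}\in X$, and set
\[
A=X\cap B(\bar{x},r),\qquad F=\{U'=0\}\setminus B(\bar{x},\rho).
\]
Then $|A|\geq r^{d}/K$ by convexity of $X$, and $|F|\geq\eta/(2f_{1})$. Draw $a$
uniformly in $A$ and, independently, $y$ uniformly in $F$. Almost surely all the
$x_{j}$ are interior.

\begin{lemma}\label{lem:occ}
The densities of $x_{0},\ldots,x_{M-1}$ add up to at most $K_{1}r^{-d}$, where
$K_{1}$ is a constant which does not depend on $r$, $\bar{x}$ or $p'$.
\end{lemma}

\begin{proof}
The density of $x_{0}=a$ is at most $Kr^{-d}$. For $j\geq1$, conditioning on $a$
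shows that the density of $x_{j}$ is at most $1/(t_{j}^{d}|F|)\leq K/(jr^{d})$.
Moreover
\[
t_{j}\rho-r\leq|x_{j}-\bar{x}|\leq t_{j}\diam X+r.
\]
So a point at distance $\xi r$ from $\bar{x}$ can be a value of $x_{j}$ only if
\[
(\xi-1)/\diam X\leq j^{1/d}\leq(\xi+1)/\rho.
\]
If $\xi\leq2$, this leaves a bounded number of indices. If $\xi>2$, it confines
$j$ to an interval whose endpoints have bounded ratio. In both cases the sum of
$1/j$ over these indices is bounded.
\end{proof}

Enlarging $K_{1}$ if needed, we may assume $6K_{1}\geq f_{0}$. We now choose $r$
by
\[
r^{d}=6K_{1}s/f_{0}.
\]
If this gives $r\geq1$, then $s$ is bounded below by a constant. Since
$w\leq U'\leq L\diam X$, the theorem holds in that case with $H=L\diam X$. So
assume $r<1$, and note that $r^{2}\leq K\omega_{d}(r^{d})\leq K\omega_{d}(s)$.

The expectation of $b(a,y)$ is at most
\[
\bar{b}(\bar{x})=Kr^{-d}\int_{X\cap B(\bar{x},r)}\int_{X}b(a,y)\,dy\,da.
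\]
The function $\bar{b}$ depends on $p$ but not on $p'$. It satisfies
$\bar{b}\leq Kr$, and $\int\bar{b}\,d\mu\leq K\omega_{d}(s)$ by (\ref{bint}).

Add up (\ref{step}) along the chain. The last point is $x_{M}=y$, where
$T(w)=0$. Taking expectations, and using (\ref{err}) and Lemma \ref{lem:occ}, we
obtain
\[
E[T(w(a))]\leq\bar{b}(\bar{x})+K_{1}r^{-d}\Lambda s/f_{0}
=\bar{b}(\bar{x})+\Lambda/6.
\]
By Markov's inequality,
\begin{equation}
\Pr[w(a)\geq\Lambda]\leq1/3\qquad\text{whenever }\Lambda>6\bar{b}(\bar{x}).
\label{median}
\end{equation}

\subsection{Concluding the proof.}

Suppose first that $\bar{x}$ is within distance $r$ of the boundary of $X$. The
function $w$ is $2L$-Lipschitz, so (\ref{median}) gives
\[
w(\bar{x})\leq H(\bar{x}):=6\bar{b}(\bar{x})+2Lr.
\]
Such points form a set of measure at most $Kr$, because $X$ is convex. So the
term $2Lr$ contributes at most $Kr^{2}$ to $\int H\,d\mu$.

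Suppose next that $\bar{x}$ is at distance more than $r$ from the boundary. Let
$\Theta(\bar{x})$ be the average, over $|v|\leq r$, of the non-negative quantity
\[
\theta(\bar{x},v)=\varphi(\bar{x}+v)+\varphi(\bar{x}-v)-2\varphi(\bar{x}).
\]
We have $\Theta\leq Kr$. Since $\theta(\bar{x},v)\leq J(\bar{x}-v,v,2)$, Lemma
\ref{lem:line} shows that the integral of $\Theta$ over these points is at most
$Kr^{2}$.

Take $\Lambda>6\bar{b}(\bar{x})$. By (\ref{median}), both
$w(\bar{x}+v)<\Lambda$ and $w(\bar{x}-v)<\Lambda$ hold for at least one third of
the vectors $v$ in the ball of radius $r$. One of these vectors has
$\theta(\bar{x},v)\leq3\Theta(\bar{x})$. The convexity of $\varphi+w$ then gives
\[
w(\bar{x})\leq\tfrac{1}{2}\big(w(\bar{x}+v)+w(\bar{x}-v)\big)
+\tfrac{1}{2}\theta(\bar{x},v)\leq\Lambda+\tfrac{3}{2}\Theta(\bar{x}).
\]
Hence
\[
w(\bar{x})\leq H(\bar{x}):=6\bar{b}(\bar{x})+\tfrac{3}{2}\Theta(\bar{x}).
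\]

In both cases $H$ is defined from $p$ and $s$ alone. We have
$H\leq Kr\leq Ks^{1/d}$ and $\int H\,d\mu\leq K\omega_{d}(s)$, which proves
Theorem \ref{thm:impact}.

\section{Existence and efficiency.\label{app:eff}}

\subsection{Proof of Proposition \ref{prop:price}.}

Let $p$ clear $\nu$ and $p'$ clear $\nu'\leq\nu$. Theorem \ref{thm:impact}
applies with $\eta=1-\nu(Z)$ and every $s>0$. Letting $s\rightarrow0$ gives
$(p')^{\sharp}\leq p^{\sharp}$. This proves both uniqueness and monotonicity. The
function $U_{\nu}$ vanishes somewhere and is $L$-Lipschitz, whence its bound.

If $p$ clears $\nu$, then $p\geq p_{\nu}$ on $Z$. Equality holds at every quality
which is demanded, hence $\nu$-almost everywhere, hence on the support of $\nu$.
It follows that $p_{\nu}^{\sharp}=U_{\nu}$ and that $p_{\nu}$ clears $\nu$.

Let $\nu_{n}\rightarrow\nu$ in $\mathcal{M}(1-\eta)$. Along a subsequence,
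$U_{\nu_{n}}$ converges uniformly to some $U$, by Ascoli's theorem, and the
corresponding allocations converge weakly to an allocation $\alpha$ of $\nu$.
Then $p_{\nu_{n}}$ converges uniformly to some $p$, with $p^{\sharp}=U$ and
$\int(U+p-u)\,d\alpha=0$. So $p$ clears $\nu$, and $U=U_{\nu}$. This gives the
continuity of $U_{\nu}$ and $p_{\nu}$. That of $W$ follows from the equality case
in (\ref{dual}).

\subsection{Proof of Theorem \ref{thm:exist}.}

Revenues are continuous functions of the profile, and so are bounded by some
$\bar{R}\geq0$. Consider the game in which firm $i$ chooses a pair $(\sigma,c)$
with $C_{i}(\sigma)\leq c\leq\bar{R}$, and earns its revenue minus $c$. The
strategy sets are non-empty compact metric spaces, and payoffs are continuous. By
Glicksberg's theorem \cite{Glick}, such a game has a mixed equilibrium.

In that equilibrium $c=C_{i}(\sigma)$ almost surely. Expected payoffs are
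non-negative, since $(0,0)$ is available. Outputs with $C_{i}(\sigma)>\bar{R}$
give a negative profit, so they are not profitable deviations. We thus have a
mixed equilibrium of the Cournot game.

\subsection{Proof of Theorem \ref{thm:eff}.}

Let $(\sigma_{i}^{\ast})$ attain $S^{\ast}$, and let $\alpha^{\ast}$ be an
optimal allocation of $\nu^{\ast}=\sum\sigma_{i}^{\ast}$. On $X\times Z$, set
$\alpha_{i}=(d\sigma_{i}^{\ast}/d\nu^{\ast})\,\alpha^{\ast}$. Its marginal on $Z$
is $\sigma_{i}^{\ast}$. Its marginal $\mu_{i}$ on $X$ describes the customers of
firm $i$ at the optimum, and $\sum\mu_{i}\leq\mu$.

Fix any profile of schedules, with outcome $p,\sigma_{1},\ldots,\sigma_{N}$. Let
$H$ be the function associated with $p$ and $s$ by Theorem \ref{thm:impact}.
Suppose firm $i$ alone switches to the constant schedule $\sigma_{i}^{\ast}$, and
let $p'$ be the new price. Applying (\ref{subs}) to each of the other firms, we
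see that the new supply satisfies (\ref{flux}). It lies in $\mathcal{M}(1-\eta)$
by (A3). So, for all $x\in X$ and $z\in Z$,
\[
p'(z)\geq u(x,z)-(p')^{\sharp}(x)\geq u(x,z)-p^{\sharp}(x)-H(x).
\]
Integrating against $\alpha_{i}$, we bound the profit $\Pi_{i}'$ from this
deviation:
\[
\Pi_{i}'\geq\int u\,d\alpha_{i}-C_{i}(\sigma_{i}^{\ast})
-\int(p^{\sharp}+H)\,d\mu_{i}.
\]
The function $p^{\sharp}+H$ is non-negative and is the same for all $i$. Summing,
\[
\sum_{i}\Pi_{i}'\geq S^{\ast}-\int p^{\sharp}\,d\mu-K\omega_{d}(s).
\]
On the other hand, the actual profits satisfy
$\sum\Pi_{i}=S-\int p^{\sharp}\,d\mu$, by the equality case in (\ref{dual}).
Therefore, for every profile,
\[
S^{\ast}-S\leq K\omega_{d}(s)+\sum_{i}(\Pi_{i}'-\Pi_{i}).
\]

Now take expectations. Revenues are bounded by Proposition \ref{prop:price},
costs are bounded below, and equilibrium profits have non-negative expectation.
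So all terms are integrable. In a coarse correlated equilibrium
$E[\Pi_{i}']\leq E[\Pi_{i}]$ for every $i$, and the theorem follows.

\subsection{Proof of Corollary \ref{cor:limit}.}

Set $U^{\ast}=(p^{\ast})^{\sharp}$. Let
$V(y)=\max\{0,\max_{z\in Z}(p^{\ast}(z)-v(y,z))\}$ be the competitive profit of
producer $y$, and define
\[
\Gamma(\nu)=\int U^{\ast}d\mu+\int p^{\ast}d\nu-W(\nu)\geq0.
\]
By (\ref{own}), $C_{i}(\sigma_{i})\geq\int p^{\ast}d\sigma_{i}-\int V\,d\kappa_{i}$.
So every profile satisfies
\[
S\leq\int U^{\ast}d\mu+\int V\,d\kappa-\Gamma(\nu).
\]
When every producer makes his competitive choice, equality holds and $\Gamma=0$.
So $S^{\ast}$ is the competitive surplus, and Theorem \ref{thm:eff} gives
$E[\Gamma(\nu)]\leq K\omega_{d}(s)$.

The function $\Gamma$ is continuous on the compact set $\mathcal{M}(1-\eta)$. It
vanishes only when $p^{\ast}$ clears $\nu$, and then $U_{\nu}=U^{\ast}$. Hence,
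for every $\varepsilon>0$, it is bounded away from $0$ on the set where
$\Vert U_{\nu}-U^{\ast}\Vert_{\infty}\geq\varepsilon$. Markov's inequality gives
the convergence of $U_{\nu}$. That of prices follows from the formula for
$p_{\nu}$ in Proposition \ref{prop:price}.

\section{Remaining proofs.\label{app:rest}}

\subsection{Proof of Theorem \ref{thm:conc}.}

We use the following case of the Borell--Brascamp--Lieb inequality \cite{Bor},
\cite{BL}. If $f^{-1/(d+1)}$ is convex on $X$, and $A_{0},A_{1}$ are compact
convex subsets of $X$ with positive measure, then for $0\leq t\leq1$
\begin{equation}
\frac{1}{\mu((1-t)A_{0}+tA_{1})}\leq\frac{1-t}{\mu(A_{0})}+\frac{t}{\mu(A_{1})}.
\label{bbl}
\end{equation}

Assume first that $Z=\{z_{1},\ldots,z_{n}\}$, that every point has positive mass
for $\bar{\nu}+\sigma$, and that the affine functions $u(\cdot,z_{k})$ have
distinct non-zero gradients. Set $z_{0}=\varnothing$. For a price system $p$, let
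$A_{k}(p)$ be the set of types which demand $z_{k}$. These sets overlap in null
sets only, so $p$ clears exactly one supply, namely the one with masses
$\mu(A_{k}(p))$, $k\geq1$.

Take $m_{0},m_{1}\in(0,1-\bar{\nu}(Z))$, and define
\[
\frac{1}{m_{t}}=\frac{1-t}{m_{0}}+\frac{t}{m_{1}},\qquad
\nu^{t}=\bar{\nu}+m_{t}\sigma,\qquad
\tilde{p}=(1-t)\,p_{\nu^{0}}+t\,p_{\nu^{1}}.
\]
The inequalities which define $A_{k}(p)$ are jointly affine in $(x,p)$. So
$A_{k}(\tilde{p})$ contains $(1-t)A_{k}(p_{\nu^{0}})+tA_{k}(p_{\nu^{1}})$. Let
$\tilde{\nu}$ be the supply cleared by $\tilde{p}$. For $k=0$, (\ref{bbl}) gives
$\tilde{\nu}(Z)<1$. For $k\geq1$ it gives
\[
\frac{1}{\tilde{\nu}_{k}}\leq\frac{1-t}{\nu_{k}^{0}}+\frac{t}{\nu_{k}^{1}}
\leq\frac{1}{\nu_{k}^{t}},
\]
where the last inequality is the concavity of
$\tau\mapsto\tau/(\bar{\nu}_{k}\tau+\sigma_{k})$, applied with $\tau=1/m$.

Thus $\nu^{t}\leq\tilde{\nu}$: at the averaged prices, demand is at least equal
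to supply for every quality. By the monotonicity in Proposition
\ref{prop:price},
\[
p_{\nu^{t}}\geq p_{\tilde{\nu}}=(1-t)\,p_{\nu^{0}}+t\,p_{\nu^{1}}.
\]
So $\chi(\tau)=\int p_{\bar{\nu}+\sigma/\tau}\,d\sigma$ is concave. Its
perspective $R(m)=m\chi(1/m)$ is then concave for $m>0$, and by continuity up to
$m=0$.

In the general case, identify each quality with the affine function
$u(\cdot,z)$, and replace $Z$ by a closed ball in the space of affine functions
which contains all of them. This does not change $U_{\nu}$ or $p_{\nu}$. Indeed,
the formula for $p_{\nu}$ defines a price system on the ball, with the same
indirect utility, and it clears the image of $\nu$.

Approximate $\bar{\nu}$ and $\sigma$ weakly by measures with the same masses,
carried by a finite set of affine functions with distinct non-zero gradients. A
clearing price remains one when $Z$ is restricted to that finite set, so the
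first case applies. Concavity passes to the limit by the continuity in
Proposition \ref{prop:price}.

\subsection{Proof of Lemma \ref{lem:lower}.}

We use the notation of Section \ref{sec:ex}, and we measure distances between
indices in the sup norm $\Vert\cdot\Vert$. Fix a central $j$, and define
\[
\phi_{k}=\sum_{\Vert k-j\Vert<r\leq\ell}r^{1-d},\qquad
\Delta_{k}=\max_{\Vert k'-k\Vert\leq1}|\phi_{k'}-\phi_{k}|.
\]
Both vanish unless $\Vert k-j\Vert\leq\ell$, and in that case $Q_{k}$ is a cube
of side $h$. If $\Vert k-j\Vert=r\geq1$, then $\Delta_{k}\leq r^{1-d}$, and there
are $O(r^{d-1})$ such indices. Also $\Delta_{j}=1$. Hence
\begin{equation}
\sum_{k}\Delta_{k}^{2}\leq K\phi_{j}. \label{energy}
\end{equation}

Lower each price $p_{k}$ by $\tau\phi_{k}$, where $0<\tau\phi_{j}\leq h/n$. If
only the qualities $z_{k}$ are available, the indirect utility becomes
\[
\tilde{U}(x)=\max_{k}\{x\cdot z_{k}-p_{k}+\tau\phi_{k}\},
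\]
where the index $0$ stands for staying out.

The slopes of $g$ differ by at least $1/n$. So, for $x\in Q_{k}$ and $k'\neq k$,
the difference $U(x)-(x\cdot z_{k'}-p_{k'})$ is at least
$\operatorname{dist}(x,\partial Q_{k})/n$, and it is at least $h/n$ if
$\Vert k'-k\Vert\geq2$. Therefore, on $Q_{k}$,
\[
\tilde{U}(x)-U(x)-\tau\phi_{k}\leq
\max\{0,\ \tau\Delta_{k}-\operatorname{dist}(x,\partial Q_{k})/n\}.
\]
The right-hand side vanishes if $\Delta_{k}=0$. Otherwise, summing over the $2d$
faces of the cube, its integral is at most
$dnh^{d-1}\tau^{2}\Delta_{k}^{2}=\frac{d}{2}h^{d-2}\tau^{2}\Delta_{k}^{2}$.

Let $t>0$ be small. Apply (\ref{dual}) to the supply $\nu+t\delta_{z_{j}}$, with
$Z$ replaced by its support and with the lowered prices. Using (\ref{energy}), we
get
\[
W(\nu+t\delta_{z_{j}})\leq W(\nu)+tp_{j}-t\tau\phi_{j}
+K_{2}h^{d-2}\tau^{2}\phi_{j},
\]
where $K_{2}$ depends only on $d$. Next apply (\ref{dual}) to the supply $\nu$,
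with the prices which clear $\nu+t\delta_{z_{j}}$:
\[
W(\nu)\leq W(\nu+t\delta_{z_{j}})-tP_{j}(t).
\]
Add the two inequalities and take $\tau=th^{2-d}/(2K_{2})$, which is allowed for
small $t$. We obtain
\[
P_{j}(t)\leq p_{j}-\frac{t\,h^{2-d}\phi_{j}}{4K_{2}}.
\]
Letting $t\rightarrow0$ gives $G_{j}\geq h^{2-d}\phi_{j}/(4K_{2})$, as claimed.

\end{document}
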